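# The Size of Symbolic Models for Small-Gain Networks with Additive Coupling and Aggregate Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states a symbolic model of an entire network needs. The $N$ subsystems are discrete-time, nonlinear, possibly all different, and subject to adversarial disturbances. They evolve on compact sets, are coupled additively, and satisfy a small-gain condition with linear gains. The outputs are the interconnection signals, measured in a weighted mean, and averages over the subsystems. Let $H$ be the metric entropy of the range of these outputs. At precision $\varepsilon$, the logarithm of the least number of states lies between $H(\varepsilon)$ and $C(1+H(\delta))$, where $\delta$ is proportional to $\varepsilon$. The constant $C$ depends only on $\varepsilon$, the small-gain margin and the covering numbers of single subsystems. With uniform weights, Euclidean interconnection signals, gains at most $1/d$ and $m$ averaged outputs, $\exp O(1+N/d+\ln m)$ states suffice. For dense networks and fixed $m$ this is independent of $N$. Examples show that the order $N/d$ cannot be improved and that $C$ must be exponential in $1/\varepsilon$.

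## 1. Introduction

A symbolic model replaces a control system by a finite transition system, on which logic specifications are enforced by solving a finite game. Incremental stability [1] yields models that are approximately bisimilar [7] to the control system, without disturbances [17] and with them [19]. For networks, local models were composed by Tazaki and Imura [26] in the linear case. Pola, Pepe and Di Benedetto [18] treated nonlinear subsystems and identified small-gain conditions as the reason why composition works. Later results cover continuous time [13], general nonlinear gains [24] and infinite networks [10].

These constructions shorten the description of the model, but its state set remains a product of $N$ local state sets. Each local table is moreover exponential in the number of neighbours. Exponential growth in $N$ is unavoidable if every local state is an output. However, specifications for large networks often concern only totals, averages and the signals exchanged by the subsystems. One can then ask whether the *whole network* has a small symbolic model, and which feature of the network decides its size.

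This paper answers the question for networks on compact sets with additive coupling, under the small-gain condition of [18] with linear gains. The deciding feature is static: it is the metric entropy of the set of values taken by the interconnection signals and the averaged outputs. Up to a rescaling of the precision, the internal states, the infinite horizon and the alternation between control and disturbance cost only a constant factor in the exponent (Theorem 3.7). For Euclidean signals the entropy is controlled by a weighted sum of *squared* gains, and the model is computed without enumerating the product state set (Theorem 3.8). With uniform weights, gains at most $1/d$ and a fixed number of outputs, the exponent $N$ thus becomes $1+N/d$ on every graph. Dense networks, which have the largest local tables in [18], have models of bounded size. The exponent $N/d$ is attained even when only a fixed number of averages is observed (Theorem 3.9). The constant factor is exponential in $1/\varepsilon$, and this too is necessary (Theorem 3.10).

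The closest work on aggregate specifications is that of Nilsson and Ozay [14]. They count how many members of a population of dynamically independent, nearly identical subsystems lie in each cell. Their method handles hard constraints on every subsystem, which ours does not, but it relies on permutation symmetry and its set of histograms grows with $N$. Aggregation over near-equitable partitions [22] and graphon control of linear networks [6] produce models with continuous states. The entropy bounds of [4] are lower bounds for autonomous systems. For static optimization, it is known that dense instances and instances of low threshold rank admit small approximations [2, 5, 15]. The sum of squared interactions also governs mean-field approximations of spin systems [3]. We use three standard tools: Maurey's sampling argument [16], randomized rounding [20] and multiplicative weights [8]. The new steps are a matching of moves through local value functions, and a staggered restart argument that turns finite-horizon matching into a bisimulation.

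## 2. Networks of Control Systems

The network $\Sigma$ consists of subsystems $\Sigma_1,\dots,\Sigma_N$ and an aggregate output $y$:

$$
\Sigma_i:\ x_i(t+1)=f_i\big(x_i(t),w_i(x(t)),u_i(t),v_i(t)\big),
$$

$$
w_i(x)=\sum_{j}h_{ij}(x_j),\qquad y(x)=\sum_j\mu_j\,g_j(x_j).
$$

The state, control and disturbance sets $X_i,U_i,V_i$ are nonempty compact metric spaces. All their metrics are written $\rho$, and $X_i$ has diameter at most $1$. The spaces $W_i$ and $Y$ are normed, and

$$
f_i:X_i\times W_i\times U_i\times V_i\to X_i,\qquad h_{ij}:X_j\to W_i,\qquad g_j:X_j\to Y.
$$

The weights $\mu_j$ are positive and sum to $1$. We write $X,U,V$ for the product sets and put $\rho_\mu(x,x')=\sum_j\mu_j\rho(x_j,x_j')$. Let $K(\eta)$ be the least integer $K\ge2$ such that each of the sets $X_i,U_i,V_i$ has an $\eta$-net with at most $K$ points.

The observed signal is $\sigma(x)=(w(x),y(x))$. It takes values in $E=W_1\times\dots\times W_N\times Y$, with norm

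$$
\|(w,y)\|=\max\Big\{\sum_i\mu_i\|w_i\|,\ \|y\|\Big\}.
$$

The *entropy of the interconnection* $H(\eta)$ is the logarithm of the least number of closed balls of radius $\eta$ in $E$ that cover $\sigma(X)$. It does not involve the maps $f_i$.

We represent $\Sigma$ by the system $S(\Sigma)=(X,U,\to,E,\sigma)$. Here $x\xrightarrow{u}x^+$ if there is $v\in V$ with $x_i^+=f_i(x_i,w_i(x),u_i,v_i)$ for all $i$. The same system with output $y$ alone is denoted by $S_y(\Sigma)$. The Appendix collects the notation and the notions of equivalence.

## 3. Results

The construction has three steps. *(Step #1)* Each subsystem is quantized, with the interconnection signal treated as a parameter (Section 3.1). *(Step #2)* Groups of subsystems are compressed in a way that is accurate for finitely many moves (Section 3.2). *(Step #3)* The groups are assembled into a model that is accurate for all time (Section 3.3). Sections 3.4 and 3.5 express its size through the gains and prove lower bounds.

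### 3.1. Symbolic models for subsystems

We make two assumptions.

**(A1)** Each $g_j$ is $1$-Lipschitz, each $h_{ij}$ is $c_{ij}$-Lipschitz, and there are $\lambda_i\ge 0$ such that, for all arguments,

$$
\rho\big(f_i(x,w,u,v),f_i(x',w',u',v')\big)\le\lambda_i\rho(x,x')+\|w-w'\|+\rho(u,u')+\rho(v,v').
$$

**(A2)** There is $r\in(0,1)$ such that $\lambda_j\mu_j+\sum_i\mu_ic_{ij}\le r\mu_j$ for all $j$.

Thus $\rho$ is an incremental input-to-state stability Lyapunov function for $\Sigma_i$, with linear gains. If all $\lambda_i<1$, weights satisfying (A2) for some $r$ exist exactly when the matrix $(c_{ij}/(1-\lambda_i))$ has spectral radius less than one. This is the small-gain condition of [18], and $\mu$ plays the role of the Lyapunov weights used there.

We can write $\sigma(x)=\sum_j\mu_j\sigma_j(x_j)$ with $\sigma_j=((h_{ij}/\mu_j)_i,g_j)$. By (A1) and (A2), each $\sigma_j$ is $1$-Lipschitz. Hence

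$$
\|\sigma(x)-\sigma(x')\|\le\rho_\mu(x,x').\tag{1}
$$

Fix a precision $\varepsilon\in(0,1]$ and set

$$
\delta=\frac{(1-r)\varepsilon}{15},\quad K=K(\delta),\quad T=\Big\lceil\frac2\delta\Big\rceil,\quad \zeta=\frac{\delta}{12T^2},\quad s=\Big\lceil\frac{2\ln(4K^2)}{\zeta^2}\Big\rceil .
$$

Choose $\delta$-nets $\hat X_i,\hat U_i,\hat V_i$ with at most $K$ points each, and let $[\,\cdot\,]$ select a nearest net point. Let $\Omega\subset E$ be a set of $M$ points whose closed $\delta$-balls cover $\sigma(X)$. The $W_i$-component of $\omega\in\Omega$ is written $\omega_i$.

Each time step is split into a move of the control and a move of the disturbance. The local model of $\Sigma_i$ has letters $A_i^0=\hat X_i$ in phase $0$ and $A_i^1=\hat X_i\times\hat U_i$ in phase $1$. For $\omega\in\Omega$, its moves are

$$
\mathrm{Post}_i^\omega(x)=\{x\}\times\hat U_i,\qquad
\mathrm{Post}_i^\omega(x,u)=\{[f_i(x,\omega_i,u,v)]:v\in\hat V_i\}.
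$$

Put $A_i=A_i^0\sqcup A_i^1$, so that $|A_i|\le2K^2$. A *configuration* of phase $\nu$ is a point $z\in A^\nu=\prod_iA_i^\nu$, and $\mathrm{Post}^\omega(z)=\prod_i\mathrm{Post}^\omega_i(z_i)$. In phase $1$, the maps $\sigma_j$ and $\sigma$ ignore the stored controls. For each configuration $z$, fix $\omega(z)\in\Omega$ within distance $\delta$ of $\sigma(z)$.

**Proposition 3.1.** *Assume (A1) and (A2). Let $x\in X$, $z\in A^0$ and $\omega\in\Omega$. Let $\hat u_i\in\hat U_i$ and $\hat v_i\in\hat V_i$ be within $\delta$ of $u_i\in U_i$ and $v_i\in V_i$. Then $x_i^+=f_i(x_i,w_i(x),u_i,v_i)$ and $z_i^+=[f_i(z_i,\omega_i,\hat u_i,\hat v_i)]$ satisfy*

$$
\rho_\mu(x^+,z^+)\le r\rho_\mu(x,z)+\|\sigma(z)-\omega\|+3\delta .
$$

*Proof.* By (A1),

$$
\rho(x_i^+,z_i^+)\le\lambda_i\rho(x_i,z_i)+\sum_jc_{ij}\rho(x_j,z_j)+\|w_i(z)-\omega_i\|+3\delta.
$$

Multiply by $\mu_i$, sum over $i$ and use (A2). ∎

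### 3.2. Symbolic models for groups of subsystems

A *test* is a family $\varphi=(\varphi_j)$ of functions $\varphi_j:A_j\to[-1,1]$. A *mixed configuration* of phase $\nu$ is a family $p=(p_j)$ of probability distributions on the sets $A_j^\nu$. Configurations are identified with families of point masses. Put

$$
\langle\varphi,p\rangle=\sum_j\mu_j\sum_ap_j(a)\varphi_j(a).
$$

The first lemma is the usual multiplicative weights argument [8]. It applies to arbitrary finite local alphabets.

**Lemma 3.2.** *Let $\Psi$ be a finite set of tests on alphabets with at most $L$ letters each, and let $\beta\in(0,1]$. There is a set $P$ of at most $(|\Psi|+1)^{4\beta^{-2}\ln L}$ mixed configurations with the following property. For every configuration $z$, some $p\in P$ satisfies $\langle\psi,z\rangle-\langle\psi,p\rangle\le\beta$ for all $\psi\in\Psi$.*

*Proof.* The update by $\psi\in\Psi$ multiplies each $p_j(a)$ by $1+\beta\psi_j(a)/2$ and renormalizes $p_j$. Let $P$ consist of all results of at most $4\beta^{-2}\ln L$ updates applied to the uniform distributions.

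Given $z$, start from the uniform distributions and update by a violating $\psi$ as long as one exists. The quantity $-\sum_j\mu_j\ln p_j(z_j)$ is nonnegative and is initially at most $\ln L$. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, each update lowers it by at least

$$
\tfrac\beta2\big(\langle\psi,z\rangle-\langle\psi,p\rangle\big)-\tfrac{\beta^2}4>\tfrac{\beta^2}4 .
$$

So the process stops at an element of $P$. ∎

We now define the tests that the model will respect. Fix points $o_j\in\hat X_j$. For each pair $(\omega,\omega')\in\Omega^2$, choose a linear functional $\Lambda$ on $E$ with $\|\Lambda\|\le1$ and $\Lambda(\omega-\omega')=\|\omega-\omega'\|$. It defines the test $\varphi_j(a)=\Lambda(\sigma_j(a)-\sigma_j(o_j))$. Let $\Phi_0$ consist of these tests and their negatives.

Further tests are local value functions. Put

$$
(B_\omega\psi)_j(a)=\max\{\psi_j(b):b\in\mathrm{Post}_j^\omega(a)\},
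$$

$$
\Phi_{l+1}=\Phi_l\cup\{\pm B_\omega\psi:\ \omega\in\Omega,\ \psi\text{ an average of }s\text{ members of }\Phi_l\},
$$

where repetitions are allowed in the average. We have $|\Phi_0|\le2M^2$ and $|\Phi_{l+1}|\le3M|\Phi_l|^s$. By induction,

$$
|\Phi_{2T}|\le M_*:=(2M^2)^{(s+2)^{2T}}.
$$

Note that $\ln M_*$ grows only linearly with $\ln M$.

Call $j$ *heavy* if $\mu_j>\tau:=\zeta^2/(2\ln(2TM_*))$, and *light* otherwise. There are at most $1/\tau$ heavy indices. Two configurations are *compatible* if they have the same phase and agree at all heavy indices.

Distribute the light indices among $T$ groups $G_1,\dots,G_T$, some possibly empty, by adding each index in turn to a group of least weight. Since $\tau\le1/T$,

$$
\sum_{j\in G_k}\mu_j\le 2/T\le\delta.\tag{2}
$$

Let $\langle\varphi,p\rangle_k$ be the part of the sum $\langle\varphi,p\rangle$ with $j\in G_k$, and define

$$
\Delta_l^k(p,p')=\max_{\varphi\in\Phi_l}\big(\langle\varphi,p\rangle_k-\langle\varphi,p'\rangle_k\big),\qquad \Delta=\max_k\Delta^k_{2T}.
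$$

These are pseudometrics, because $\Phi_l=-\Phi_l$. They ignore heavy indices, and $\Delta_l^k$ is nondecreasing in $l$.

If $\Lambda$ is the functional chosen for $(\omega(z),\omega(q))$, then

$$
\|\sigma(z)-\sigma(q)\|\le\Lambda(\omega(z)-\omega(q))+2\delta\le\Lambda(\sigma(z)-\sigma(q))+4\delta.
$$

Hence compatible configurations satisfy

$$
\|\sigma(z)-\sigma(q)\|\le4\delta+\sum_k\Delta_0^k(z,q).\tag{3}
$$

**Lemma 3.3.**

*(i) For every mixed configuration $p$ there is a configuration $q$ with $q_j\in\operatorname{supp}p_j$ for all $j$ and $\Delta(p,q)\le\zeta$.*

*(ii) For $\nu=0,1$ there is a set $Q^\nu\subseteq A^\nu$ with*

$$
\ln|Q^\nu|\le12\,\zeta^{-2}\ln K\,\ln(2TM_*)\tag{4}
$$

*such that every $z\in A^\nu$ is compatible with some $q\in Q^\nu$ satisfying $\Delta(z,q)\le2\zeta$.*

*Proof.* (i) Draw the $q_j$ independently from the $p_j$. We have $\sum_{j\in G_k}\mu_j^2\le\tau$. By Hoeffding's inequality, each event $\langle\varphi,p\rangle_k-\langle\varphi,q\rangle_k>\zeta$ has probability at most $e^{-\zeta^2/(2\tau)}=1/(2TM_*)$. There are at most $TM_*$ such events, so the draw succeeds with probability at least $1/2$.

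(ii) Apply Lemma 3.2 to the alphabets $A_j^\nu$, with $L=K^2$ and $\beta=\zeta$. For $\Psi$ take the tests obtained from a member of $\Phi_{2T}$ by setting it to zero outside one group. Then $|\Psi|\le TM_*$, and every $z$ has some $p\in P$ with $\Delta(z,p)\le\zeta$. Round each $p\in P$ by (i), and fill its heavy coordinates in all possible ways. The resulting set has at most $|P|K^{2/\tau}$ elements, which gives (4). ∎

The next lemma lets close configurations imitate each other's moves, at the cost of one level of tests. The imitating move may differ from the original in every light subsystem.

**Lemma 3.4.** *Let $z,q$ be compatible, $\omega\in\Omega$ and $l_1,\dots,l_T\in[1;2T]$. For every $z'\in\mathrm{Post}^\omega(z)$ there is $q'\in\mathrm{Post}^\omega(q)$, compatible with $z'$, such that*

$$
\Delta^k_{l_k-1}(z',q')\le\Delta^k_{l_k}(z,q)+3\zeta\qquad\text{for all }k.
$$

*Proof.* Fix $k$ and write $l=l_k$. Let $\psi$ be a convex combination of members of $\Phi_{l-1}$. Draw $s$ members independently according to its coefficients, and let $\tilde\psi$ be their average. Hoeffding's lemma and the sub-Gaussian maximal inequality give, for each $j$,

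$$
\mathbb E\max_{a\in A_j}|\psi_j(a)-\tilde\psi_j(a)|\le\sqrt{2\ln(2|A_j|)/s}\le\zeta .
$$

So some outcome satisfies $\sum_j\mu_j\max_a|\psi_j(a)-\tilde\psi_j(a)|\le\zeta$. For this outcome $B_\omega\tilde\psi\in\Phi_l$, and

$$
\begin{aligned}
\langle\psi,z'\rangle_k&\le\langle B_\omega\tilde\psi,z\rangle_k+\zeta\\
&\le\langle B_\omega\tilde\psi,q\rangle_k+\Delta_l^k(z,q)+\zeta\\
&\le\max_{b\in\mathrm{Post}^\omega(q)}\langle\psi,b\rangle_k+\Delta_l^k(z,q)+2\zeta .
\end{aligned}
$$

The last inequality holds because $\mathrm{Post}^\omega(q)$ is a product set, so the local maxima in $B_\omega\tilde\psi$ are attained simultaneously.

The expression $\langle\psi,z'\rangle_k-\langle\psi,p\rangle_k$ is affine in $\psi$ and affine in $(p_j)_{j\in G_k}$. By the minimax theorem there are distributions $p_j$ on $\mathrm{Post}_j^\omega(q_j)$, for $j\in G_k$, such that

$$
\Delta_{l-1}^k(z',p)\le\Delta_l^k(z,q)+2\zeta.
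$$

Do this for every $k$. For heavy $j$, let $p_j$ be the point mass at $z_j'$, which lies in $\mathrm{Post}_j^\omega(q_j)$ because $q_j=z_j$. Rounding $p$ by Lemma 3.3(i) gives $q'$. ∎

### 3.3. Symbolic models for the network

**Definition 3.5.** For $q\in Q^\nu$ and $q'\in Q^{1-\nu}$, write $q\rightsquigarrow q'$ if there is a mixed configuration $p$ such that:

- $p_j$ is supported on $\mathrm{Post}_j^{\omega(q)}(q_j)$ for every $j$;
- $p_j$ is the point mass at $q_j'$ for every heavy $j$;
- $\Delta(p,q')\le2\zeta$.

The symbolic model is $\hat S=(Q^0,Q^1,\to,E,\sigma)$, where $q\xrightarrow{a}q^+$ if $q\rightsquigarrow a$ and $a\rightsquigarrow q^+$.

Deciding whether $q\rightsquigarrow q'$ is a linear feasibility problem.

**Proposition 3.6.** *Let $q\in Q^\nu$, let $z$ be compatible with $q$, and let $l_1,\dots,l_T\in[1;2T]$. Call $(z',q')$ a matched pair if $z'\in\mathrm{Post}^{\omega(q)}(z)$, $q\rightsquigarrow q'$, the configurations $z'$ and $q'$ are compatible, and*

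$$
\Delta^k_{l_k-1}(z',q')\le\Delta^k_{l_k}(z,q)+6\zeta\qquad\text{for all }k.
$$

*Then every $z'\in\mathrm{Post}^{\omega(q)}(z)$ belongs to a matched pair, and so does every $q'$ with $q\rightsquigarrow q'$.*

*Proof.* Given $z'$, Lemma 3.4 provides a compatible $b\in\mathrm{Post}^{\omega(q)}(q)$ with loss $3\zeta$. Lemma 3.3(ii) provides $q'\in Q^{1-\nu}$, compatible with $b$, such that $\Delta(b,q')\le2\zeta$. The choice $p=b$ shows that $q\rightsquigarrow q'$.

Given $q'$, round the witness $p$ of Definition 3.5 by Lemma 3.3(i). This gives $b\in\mathrm{Post}^{\omega(q)}(q)$, compatible with $q'$, such that $\Delta(b,q')\le3\zeta$. Lemma 3.4, with the roles of $z$ and $q$ exchanged, gives $z'$ with a further loss of $3\zeta$. ∎

In particular, every element of $Q^0\cup Q^1$ has a $\rightsquigarrow$-successor. This brings us to the main result.

**Theorem 3.7.** *Assume (A1) and (A2). Let $\varepsilon\in(0,1]$ and $\delta=(1-r)\varepsilon/15$.*

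*(i) There is a symbolic system, strongly $\varepsilon$-bisimilar to $S(\Sigma)$, whose numbers of states and of inputs are at most*

$$
\exp\big(C\,(1+H(\delta))\big),\qquad C=\big(\delta^{-1}\ln(2K(\delta))\big)^{c/\delta},
$$

*where $c$ is an absolute constant.*

*(ii) Every symbolic system that is $\varepsilon$-bisimilar to $S(\Sigma)$ has at least $\exp H(\varepsilon)$ states.*

*Proof.* Part (ii) holds because the closed $\varepsilon$-balls around the outputs of the symbolic states cover $\sigma(X)$.

For (i), take $\hat S$ with $\ln M=H(\delta)$. Since $\delta\le1/15$, we have $T\le3/\delta$, $\zeta^{-1}\le\delta^{-5}$ and $s+2\le\delta^{-11}\ln(2K)$. The size bound then follows from (4) and the definition of $M_*$.

To relate a state $x$ to a symbolic state $q$, we use an auxiliary configuration $z$. It receives the quantized inputs of $x$, and it is matched with $q$ through Proposition 3.6. That matching lasts only $T$ time steps. At each step we therefore overwrite one group of $z$ with the corresponding part of $q$, taking the groups in cyclic order. The small-gain condition absorbs the resulting error. Neither $z$ nor the position in the cycle is part of the symbolic state.

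Let $(x,q)\in\mathcal R\subseteq X\times Q^0$ if there are $z\in A^0$, compatible with $q$, and a bijection $\alpha:[1;T]\to\{0,\dots,T-1\}$ such that

$$
\Delta^k_{2T-2\alpha_k}(z,q)\le6(2\alpha_k+1)\zeta\qquad\text{for all }k,\tag{5}
$$

$$
\rho_\mu(x,z)\le\frac{10\delta}{1-r}.\tag{6}
$$

We call $\alpha_k$ the age of group $k$.

*Every state is related.* Given $x$, take $z=[x]$, the state $q$ from Lemma 3.3(ii), and any $\alpha$. Given $q$, take $x=z=q$.

*Outputs.* By (5), $\sum_k\Delta_0^k(z,q)\le12T^2\zeta=\delta$. Inequalities (1), (3) and (6) give

$$
\|\sigma(x)-\sigma(q)\|\le\frac{10\delta}{1-r}+5\delta\le\varepsilon .
$$

*Controls.* Apply Proposition 3.6 to $(z,q)$ with $l_k=2T-2\alpha_k$. Given $u\in U$, put $\hat u=[u]$ and match $z'=(z_j,\hat u_j)_j$ with some $a\in Q^1$. Given instead an input $a$ enabled at $q$, match it with some $z'=(z_j,\hat u_j)_j$ and put $u=\hat u$. In both cases $a$ is enabled at $q$, it is compatible with $z'$, and

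$$
\Delta^k_{2T-2\alpha_k-1}(z',a)\le6(2\alpha_k+2)\zeta\le12T\zeta .
$$

Since $\sigma(z')=\sigma(z)$, inequality (3) yields $\|\sigma(z)-\sigma(a)\|\le5\delta$. Therefore

$$
\|\sigma(z)-\omega(a)\|\le6\delta.\tag{7}
$$

*Disturbances.* Apply Proposition 3.6 to $(z',a)$ with $l_k=2T-2\alpha_k-1\ge1$. Suppose first that a transition $x\xrightarrow{u}x^+$ is given, produced by $v\in V$. Put $\hat v=[v]$ and

$$
z''_j=[f_j(z_j,\omega(a)_j,\hat u_j,\hat v_j)],
$$

and match $z''$ with some $q^+$. Suppose instead that $q\xrightarrow{a}q^+$ is given. Match $q^+$ with some $z''$, which has the displayed form for some $\hat v$, and let $x^+$ be produced by $v=\hat v$.

In both cases $x\xrightarrow{u}x^+$ and $q\xrightarrow{a}q^+$, the configurations $z''$ and $q^+$ are compatible, and

$$
\Delta^k_{2T-2\alpha_k-2}(z'',q^+)\le6(2\alpha_k+3)\zeta .\tag{8}
$$

Proposition 3.1 and (7) give $\rho_\mu(x^+,z'')\le r\rho_\mu(x,z)+9\delta$.

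*Restart.* Let $z^+$ equal $q^+$ on the group of age $T-1$, and $z''$ elsewhere. It is compatible with $q^+$. Put $\alpha_k^+=\alpha_k+1 \bmod T$. Condition (5) holds for the restarted group because its left side is zero, and for the other groups by (8). By (2) and (6),

$$
\rho_\mu(x^+,z^+)\le r\,\frac{10\delta}{1-r}+9\delta+\delta=\frac{10\delta}{1-r}.
$$

Thus $(x^+,q^+)\in\mathcal R$, and $\mathcal R$ is a strong $\varepsilon$-bisimulation. ∎

### 3.4. Complexity in terms of the gains

Define

$$
\kappa=\sum_{i,j}\frac{\mu_i}{\mu_j}\,c_{ij}^2 .
$$

For uniform weights, $\kappa$ is the squared Frobenius norm of the gain matrix. If in addition $c_{ij}\le1/d$ for all $i,j$, then (A2) gives $\kappa\le N/d$.

**Theorem 3.8.** *Assume (A1) and (A2). Let the $W_i$ be Euclidean spaces of dimension at most $n_w$, and let $Y=\mathbb R^m$ with the maximum norm. For $\varepsilon\in(0,1]$, put $\delta=(1-r)\varepsilon/15$, $K_1=K(\delta/3)$ and*

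$$
B=\exp\big(C_1(1+\kappa+\ln m)\big),\qquad C_1=K_1\big(\delta^{-1}\ln(2K_1)\big)^{c_1/\delta},
$$

*where $c_1$ is a suitable absolute constant. Then $S(\Sigma)$, and hence also $S_y(\Sigma)$, is strongly $\varepsilon$-bisimilar to a symbolic system with at most $B$ states and $B$ inputs.*

*This system can be computed with one singular value decomposition and at most $B$ linear programs. The size of each of these problems, and the expected number of further arithmetic operations and function evaluations, are at most $B\cdot\mathrm{poly}(N,n_w)$.*

*Proof.* We construct a cover $\Omega$. Put $\beta=\delta/3$. Take $\beta$-nets $Z_j\subseteq X_j$ with at most $K_1$ points each, and fix $z^0\in Z=\prod_jZ_j$. By (1), it suffices to cover $\sigma(Z)$ with balls of radius $2\beta$.

Give $\prod_iW_i$ the Euclidean norm $(\sum_i\mu_i\|w_i\|^2)^{1/2}$, which dominates $\sum_i\mu_i\|w_i\|$. Let $e_{j,a}$, for $j\in[1;N]$ and $a\in Z_j$, be an orthonormal basis of an auxiliary space. Define a linear map by

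$$
Le_{j,a}=\mu_j^{-1/2}\big(h_{ij}(a)-h_{ij}(z_j^0)\big)_i .
$$

Its squared singular values sum to at most $K_1\kappa$. For $z\in Z$, the unit vector $e(z)=\sum_j\sqrt{\mu_j}\,e_{j,z_j}$ satisfies $Le(z)=w(z)-w(z^0)$.

Let $n$ be the number of singular values larger than $\beta$, so that $n\le n_0:=K_1\kappa/\beta^2$. Projecting $Le(z)$ on the corresponding left singular vectors changes it by at most $\beta$. If $n=0$, one ball covers $w(Z)$. Otherwise, by the Cauchy–Schwarz inequality, the $n$ coordinates of the projection have absolute sum at most $\sqrt{K_1\kappa}=\beta\sqrt{n_0}$. Round them toward zero to integer multiples of $\beta/\sqrt n$. This causes a further error of at most $\beta$, and the integers have absolute sum at most $\sqrt{nn_0}\le n_0$. The number of such integer vectors is at most

$$
2^n\binom{n+\lfloor n_0\rfloor}{n}\le8^{n_0}.
$$

For $y$, apply Lemma 3.2 with tolerance $\delta/2$ to the $2m$ tests given by the coordinates of $\pm(g_j(a)-g_j(z_j^0))$. The expected outputs of the resulting mixed configurations approximate every point of $y(Z)$ within $\delta/2\le2\beta$. The product of the two covers is a set $\Omega$ with

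$$
\ln|\Omega|\le\delta^{-2}\big(19K_1\kappa+16\ln K_1\,\ln(2m+1)\big).
$$

The proof of Theorem 3.7(i) applies to any cover, with $\ln|\Omega|$ in place of $H(\delta)$. This gives the size bound.

All the objects involved are listed explicitly. The tests come from their recursion, one subsystem at a time. The sets $Q^\nu$ come from the update sequences of Lemma 3.2 and the rounding of Lemma 3.3(i). Each rounding can be checked and needs at most two trials on average. Each pair $(q,q')$ requires one linear program, with at most $NK^2$ variables and at most $TM_*$ constraints besides those defining the distributions. Enlarging $c_1$ gives the stated counts. ∎

### 3.5. Lower bounds

We show separately that the linear dependence on $\kappa$ and the exponential dependence of $C_1$ on $1/\varepsilon$ are necessary. Both examples have uniform weights and no disturbances. Only $y$ is observed, and only ordinary $\varepsilon$-bisimilarity is required. Auxiliary symbols in the two proofs are local to them.

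Both proofs use the following observation. Suppose that two states are related to the same symbolic state. Then every run from the first can be answered, step by step, by a run from the second whose outputs stay within $2\varepsilon$.

**Theorem 3.9.** *For every $r\in(0,1)$ there are $\varepsilon_0>0$ and infinitely many integers $n$ with the following property. For every integer $d\ge1$, some network with $N=nd$ subsystems, uniform weights and $c_{ij}\le1/d$ satisfies the hypotheses of Theorem 3.8, and every symbolic system that is $\varepsilon_0$-bisimilar to $S_y(\Sigma)$ has at least $2^{N/(2d)}$ states. The number $m$ and the function $K(\cdot)$ do not depend on $n$ or $d$.*

The network stores a word of an expander code [21] with a group of symmetries, as in [9]. The use of such codes to stop errors from accumulating comes from fault-tolerant computation [23].

*Proof.* *The graph.* We use the following result of [11]. Let $p_0\equiv q\equiv1 \pmod 4$ be primes, with $q$ large and $p_0$ a square modulo $q$. Then $G=\mathrm{PSL}_2(\mathbb F_q)$ has a symmetric generating set $S$ of size $D=p_0+1$ such that all nontrivial eigenvalues of the Cayley graph have modulus at most $2\sqrt{p_0}$.

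Fix $p_0$ with $2\sqrt{p_0}\le D/16$, and fix a prime $p>D$. Let $q$ range over the large primes with $q\equiv1\pmod{4p_0}$ and $q\equiv2\pmod p$. There are infinitely many by Dirichlet's theorem, and $p_0$ is a square modulo each by quadratic reciprocity. Moreover $p$ does not divide $|G|=q(q^2-1)/2$.

Form the bipartite graph on two copies of $G$ with edge set $\mathcal E=G\times S$, where $(g,s)$ joins $g$ on the left to $gs$ on the right. Put $n=|\mathcal E|$.

*The code.* Let $\mathcal C_0\subseteq\mathbb F_p^S$ be a Reed–Solomon code of dimension $\lceil3D/4\rceil$. Its minimum distance exceeds $D/4$. A word in $\mathbb F_p^{\mathcal E}$ *satisfies* a vertex if its restriction to the incident edges, indexed by $S$, lies in $\mathcal C_0$. The words that satisfy all vertices form a linear code $\mathcal C$ of dimension at least $n-2|G|D/4=n/2$. Call an edge *violated* if one of its endpoints is not satisfied. We claim:

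$(*)$ A word with $bn$ nonzero entries, where $b\le1/64$, has at least $bn/2$ violated edges.

Indeed, on each side at most $4b|G|$ vertices meet more than $D/4$ nonzero entries. The expander mixing lemma bounds the number of edges between left and right sets $A$ and $A'$ by

$$
D|A||A'|/|G|+(D/16)\sqrt{|A||A'|}.
$$

So at most $(16b^2+b/4)n\le bn/2$ edges join two such vertices. Every other nonzero entry has an endpoint meeting between $1$ and $D/4$ nonzero entries, and is therefore violated. This proves $(*)$. In particular, nonzero codewords have more than $n/64$ nonzero entries.

The group $G$ acts on words by $(g'c)(g,s)=c(g'^{-1}g,s)$, and this action preserves $\mathcal C$. By Maschke's theorem, $\mathcal C$ is a direct summand of the free $\mathbb F_p[G]$-module of rank $D$. So it has $D$ generators as a module. Let $O$ consist of the operations $c\mapsto sc$, for $s\in S$, and the translations by these generators, regarded as $2D$ labels. They generate a finite group of permutations of $\mathcal C$ containing all translations. Hence every codeword is sent to $0$ by some sequence of operations. Each $o\in O$ has the form

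$$
(oc)(e)=c(\pi_oe)+k_o(e),
$$

where $\pi_o$ is a permutation of $\mathcal E$ and $k_o$ is a fixed word.

*The network.* Let $I(e)$ be the set of edges sharing an endpoint with $e$, including $e$. Put $J(e)=I(e)\cup\{\pi_oe:o\in O\}$. The relation $e'\in J(e)$ is symmetric, and $|J(e)|\le3D$.

Attach a cluster of $d$ subsystems to each edge, and put $\gamma=r/(9D)$. A local state $(\xi,o,\theta)\in\mathbb F_p\times O\times[0,1]$ consists of a symbol, a label and a flag. The metric is

$$
\tfrac12\mathbf 1[(\xi,o)\ne(\xi',o')]+\gamma|\theta-\theta'|.
$$

Let $P_e(\xi)$ be the fraction of cluster $e$ holding symbol $\xi$. A subsystem $i$ of cluster $e$ receives $w_i=\gamma\,(P_{e'}(\xi))_{e'\in J(e),\,\xi\in\mathbb F_p}$. Its control is a pair $(\xi,o)$, with the discrete metric. Its next state is $(\xi,o,\max\{\theta^1,\theta^2\})$, where

$$
\theta^1=\min_a\max_{e'\in I(e)}\big(1-P_{e'}(a(e'))\big),\qquad
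\theta^2=1-P_{\pi_oe}\big(\xi-k_o(e)\big).
$$

The minimum is over the $a\in\mathbb F_p^{I(e)}$ that satisfy both endpoints of $e$. For a general element of $W_i$ we use the same formulas and clip the flag to $[0,1]$. The output $y$ is $\gamma$ times the following list: the mean flag, the fraction of nonzero symbols, and the frequency of each label.

The flag is $1/\gamma$-Lipschitz in $w_i$. So (A1) holds with $\lambda_i=0$, with $c_{ij}=3\gamma/d$ for clusters related by $J$, and with $c_{ij}=0$ otherwise. Column sums are at most $9D\gamma=r$, which is (A2).

*Distinct codewords need distinct symbolic states.* Put $\beta=10^{-3}$ and $\varepsilon_0=\gamma\beta/2$. For $c\in\mathcal C$, let $x^c$ be a state in which all of cluster $e$ holds $c(e)$, for every $e$. Suppose that $x^c$ and $x^{c'}$, with $c\ne c'$, are related to the same symbolic state.

Choose $o_1,\dots,o_L$ sending $c$ to $0$. Let $c_t$ and $c'_t$ be the images of $c$ and $c'$ after $t$ operations. Starting from $x^c$, apply the control $(c_t(e),o_t)$ throughout cluster $e$ at step $t$. All resulting flags vanish, and all final symbols are zero. In the answering run from $x^{c'}$, at each time $t\ge1$, the mean flag and the fraction of labels other than $o_t$ are therefore at most $\beta$. The final fraction of nonzero symbols is also at most $\beta$.

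Let $\eta_t$ be the fraction of subsystems in the answering run whose symbol at time $t$ differs from that prescribed by $c_t'$. We show by induction that $\eta_t\le7\beta$, starting from $\eta_0=0$. Assume this for some $t<L$, and let $\bar c(e)$ be a most frequent symbol in cluster $e$ at time $t$. Every other symbol has frequency at most $1/2$ there. Hence $\bar c-c'_t$ has a fraction $b\le14\beta\le1/64$ of nonzero entries.

If $e$ is violated by $\bar c$, then all flags of cluster $e$ are at least $1/2$ at time $t+1$. So at most $2\beta n$ edges are violated. The words $\bar c$ and $\bar c-c'_t$ violate the same edges, and $(*)$ gives $b\le4\beta$. Since also $\theta^1\ge1-P_e(\bar c(e))$, at most a fraction $\beta$ of the subsystems disagree with $\bar c$. Thus in fact $\eta_t\le5\beta$.

Now put $o=o_{t+1}$. A subsystem of cluster $e$ that takes label $o$ and a symbol other than $c'_{t+1}(e)$ has $\theta^2\ge P_{\pi_oe}(c_t'(\pi_oe))$. Its new flag $\theta$ therefore satisfies

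$$
1\le\theta+\big(1-P_{\pi_oe}(c_t'(\pi_oe))\big).
$$

The right side is nonnegative for every subsystem and has mean at most $\beta+\eta_t$. Adding the subsystems with a wrong label gives $\eta_{t+1}\le2\beta+\eta_t\le7\beta$.

Finally $c'_L\ne0$, because the operations are injective. The final fraction of nonzero symbols is thus at least $1/64-7\beta>\beta$, a contradiction. So there are at least $|\mathcal C|\ge2^{n/2}$ symbolic states. ∎

**Theorem 3.10.** *Let $0<\varepsilon\le1/400$ and $n=\lfloor1/(400\varepsilon)\rfloor$. There is a network satisfying the hypotheses of Theorem 3.8, with $r=1/2$, $\kappa=0$, and with $m$ and $\sup_\eta K(\eta)$ polynomial in $1/\varepsilon$, such that every symbolic system that is $\varepsilon$-bisimilar to $S_y(\Sigma)$ has at least $\exp(2^n/8)$ states.*

For these networks, Theorem 3.8 bounds the double logarithm of the number of states by $O(\varepsilon^{-1}\ln\varepsilon^{-1})$. The lower bound is of order $\varepsilon^{-1}$. Since $H(\delta)$ is polynomial in $1/\varepsilon$ here, the constant $C$ of Theorem 3.7 must also be exponential in $1/\varepsilon$. In the proof, each subsystem checks a variant of the sum-check protocol [12].

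*Proof.* Index the $N=2^n$ subsystems by $i\in\{0,1\}^n$, and take a field $\mathbb F$ with $16n\le|\mathbb F|\le32n$. A local state is $(k,a,b,z,\theta)\in[1;n]\times\mathbb F^3\times\{0,1\}$. The metric is

$$
\tfrac12\mathbf 1[(k,a,b,z)\ne(k',a',b',z')]+\tfrac14|\theta-\theta'|.
$$

There is no coupling. A control is a tuple $(k',a',b',z')$, with the discrete metric. It moves subsystem $i$ to

$$
\big(k',a',b',z',\ \mathbf 1[\,b'\ne b+z(a'-i_{k'})\,]\big).
$$

The output is $\frac14$ times the following list: the mean of $\theta$, the frequency of each pair $(k,a)$, and the frequency of each value of $b$. Assumptions (A1) and (A2) hold with $\lambda_i=r=1/2$.

For $c:\{0,1\}^n\to\{0,1\}$, let $P_c$ be the multilinear polynomial over $\mathbb F$ that extends $c$. Draw $a_1,\dots,a_n\in\mathbb F$ independently and uniformly. Consider the run in which subsystem $i$ holds, at time $t\in\{0,\dots,n\}$,

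$$
b_i(t)=P_c(a_1,\dots,a_t,i_{t+1},\dots,i_n).
$$

For $t<n$, let $z_i(t)$ be the slope of this expression in its $(t+1)$-st argument, and put $z_i(n)=0$. For $t\ge1$, all subsystems hold $(k,a)=(t,a_t)$, and their flags $\theta$ vanish by multilinearity. At time $0$ put $(k,a,\theta)=(1,0,0)$. The initial state $x^c$ depends only on $c$.

Suppose that $x^c$ and $x^{c'}$ are related to the same symbolic state. Choose the answering run from $x^{c'}$ so that its state at time $t$ depends only on $a_1,\dots,a_t$. Denote its entries by $\tilde b_i(t)$ and $\tilde z_i(t)$. Its listed frequencies are within $8\varepsilon$ of those of the first run.

Assume that $\tilde b_i(t)\ne b_i(t)$ but $\tilde b_i(t+1)=b_i(t+1)$. One possibility is that, at time $t+1$ of the answering run, subsystem $i$ has $\theta=1$ or $(k,a)\ne(t+1,a_{t+1})$. This concerns at most a fraction $16\varepsilon$ of the subsystems. Otherwise $a_{t+1}$ is a root of

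$$
Z\mapsto\big(\tilde b_i(t)-b_i(t)\big)+\big(\tilde z_i(t)-z_i(t)\big)(Z-i_{t+1}).
$$

This affine function is nonzero and is determined before $a_{t+1}$ is drawn. So the second possibility has probability at most $1/|\mathbb F|$.

At time $n$ all $b_i(n)$ are equal, so $\tilde b_i(n)\ne b_i(n)$ for at most a fraction $8\varepsilon$ of the subsystems. Taking expectations, the fraction of indices at which $c$ and $c'$ differ is at most

$$
n\big(16\varepsilon+1/|\mathbb F|\big)+8\varepsilon<1/4 .
$$

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ words. Hence at least $e^{N/8}$ symbolic states are needed. ∎

## 4. An academic example

Let $X_i=U_i=[-\frac12,\frac12]$ and $V_i=[-\frac14,\frac14]$, and let $\mathrm{sat}$ be the projection onto $X_i$. Consider

$$
x_i(t+1)=\mathrm{sat}\Big(a_i\sin x_i(t)+\frac1{4d}\sum_jb_{ij}\tanh\big(x_j(t)-\theta_{ij}\big)+u_i(t)+v_i(t)\Big).
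$$

Here $|a_i|\le\frac12$, $|b_{ij}|\le1$, and the offsets $\theta_{ij}$ are arbitrary. Each column of $(b_{ij})$ has at most $d$ nonzero entries. The outputs are $m$ averages $N^{-1}\sum_j\beta_{lj}x_j$ with $|\beta_{lj}|\le1$. The network need not have any symmetry.

*Step #1.* Assumptions (A1) and (A2) hold with uniform weights, $\lambda_i=\frac12$, $c_{ij}=|b_{ij}|/(4d)$ and $r=\frac34$. Thus $\delta=\varepsilon/60$ and $K_1=O(1/\varepsilon)$.

*Step #2.* We have $\kappa\le N/(16d)$. The proof of Theorem 3.8 provides $\Omega$, from which the tests and the sets $Q^0,Q^1$ are computed.

*Step #3.* The resulting model satisfies

$$
\ln|Q^0|\le C_1\Big(1+\frac N{16d}+\ln m\Big),\qquad C_1=\exp O\big(\varepsilon^{-1}\ln(2/\varepsilon)\big).
$$

For comparison, composing local grids with $K$ points each, as in [18], gives $K^N$ states. A subsystem with $d$ neighbours then has a table with at least $K^d$ entries. At fixed $\varepsilon$ and $m$, the present model has size $\exp O(\sqrt N)$ if $d\ge\sqrt N$, polynomial size if $d\ge N/\ln N$, and bounded size if $d\ge N/4$.

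In the last case each $w_i$ is itself an average of $1$-Lipschitz functions, so all $N$ interconnection signals can be appended to $y$. The model then has size polynomial in $N$ and reproduces every one of these signals within $\varepsilon$ at all times.

## 5. Conclusions

For additively coupled networks satisfying (A1) and (A2), the size of a symbolic model for the interconnection signals and aggregate outputs is governed by the entropy of their range. Control design against disturbances, up to a margin $\varepsilon$, thereby reduces to a finite game whose size is bounded without further reference to the number of subsystems.

These are results about scaling. The constants are far too large for direct computation, and Theorem 3.10 shows that a doubly exponential dependence on $1/\varepsilon$ cannot be avoided for bisimulation in this generality. The resulting controllers are centralized, and hard constraints on each individual state are not covered. It remains open whether some weaker relation, still sufficient for games with disturbances, allows a singly exponential dependence on $1/\varepsilon$.

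## 6. Appendix

### 6.1. Notation

We write $[1;n]=\{1,\dots,n\}$, $|A|$ for the cardinality of $A$, and $\mathbf 1[\cdot]$ for the indicator of a statement. Logarithms are natural. An $\eta$-net of a metric space is a subset that has a point within distance $\eta$ of every point of the space. The discrete metric gives distinct points distance $1$.

### 6.2. Systems and Approximate Equivalence

**Definition 6.1** [25]. A *system* $S=(X,U,\to,E,\mathrm{out})$ has a state set $X$, an input set $U$, transitions $\to\;\subseteq X\times U\times X$, and an output map $\mathrm{out}$ from $X$ to a normed space $E$. It is *symbolic* when $X$ and $U$ are finite. If $x\xrightarrow{u}x^+$, then $x^+$ is a *$u$-successor* of $x$, and $u$ is *enabled* at $x$.

**Definition 6.2.** Let $S^1,S^2$ have the same output space. Let $\mathcal R\subseteq X^1\times X^2$ relate every state of either system to some state of the other, and suppose that related states have outputs at distance at most $\varepsilon$.

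- $\mathcal R$ is an *$\varepsilon$-bisimulation* [7] if, for each related pair, every successor of either state is related to some successor of the other.
- $\mathcal R$ is a *strong $\varepsilon$-bisimulation* if, for each related pair and each input $u$ enabled at either state, the other state has an enabled input $u'$ with the following property. Every $u$-successor of the former state is related to some $u'$-successor of the latter, and conversely.

The systems are *(strongly) $\varepsilon$-bisimilar* if such a relation exists.

A strong $\varepsilon$-bisimulation is both an $\varepsilon$-bisimulation and an alternating approximate bisimulation in the sense of [19]. A strategy that enforces a set of output sequences on one system therefore yields a strategy that enforces the $\varepsilon$-neighbourhood of that set on the other [19, 25].
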